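# Automatically calibrated approximate Bayesian computation creates atoms and has random large-sample limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential approximate Bayesian computation (ABC) for state space models needs one acceptance threshold per observation. Ebert et al. (2019) tune these thresholds automatically, by accepting a fixed proportion $\alpha$ of the simulations at each step. The thresholds then depend on the posterior that they are used to update. We ask where this feedback takes the posterior as observations accumulate, in the absence of Monte Carlo error.

We treat scalar observations whose marginal distribution is unknown. For uniformly mixing models on a bounded interval, with a prior and a truth of full support, the posterior mean almost surely has a limit point with an atom, however small $\alpha$ is. For independent observations and a Dirichlet process prior, the posterior converges with positive probability to a random distribution with fewer than $1/\alpha$ atoms, and it locates these spurious atoms at an explicit exponential rate. Every strict free-entry configuration of Hotelling's location model is approximated by such limits. With Gaussian data and $\alpha=0.05$, limits with 13 atoms and limits with 14 atoms both have positive probability.

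## 1 Introduction

### 1.1 Approximate Bayesian computation (ABC) and its thresholds

ABC replaces an intractable likelihood by the probability that a simulation falls near the data. For a time series, one can ask that each simulated value $\tilde y_t$ lie within $\varepsilon_t$ of the observation $y_t$ (Jasra et al., 2012). This avoids summarising the series, but it leaves a whole sequence of thresholds to be chosen.

Ebert, Pudlo, Mengersen, Wu and Drovandi (2019) choose them inside an SMC$^2$ algorithm. Their $\varepsilon_t$ is the quantile of order $\alpha=P_{\rm acc}$ of the distance from $\tilde y_t$ to $y_t$, with parameter and state drawn from the current ABC posterior. The threshold is shared by all parameter values and is kept at all later times. Their theory lets the number of particles grow for a fixed dataset. We take infinitely many particles and let the dataset grow.

### 1.2 Large-sample behaviour

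The case of a constant threshold $\varepsilon$ is well understood. Dean et al. (2014) and Dean and Singh (2011) study uniformly mixing parametric hidden Markov models. For small $\varepsilon$, the ABC posterior concentrates at rate $t^{-1/2}$ around a deterministic point. The bias is $O(\varepsilon)$, or $O(\varepsilon^2)$ under more smoothness, and adding noise to the data removes it (see also Fearnhead and Prangle, 2012). These results view ABC as exact inference in one fixed misspecified model, as in Berk (1966). Automatic calibration provides no such fixed model.

Quantile thresholds have been studied when a single distance is attached to the whole dataset. Biau et al. (2015) analyse them as a nearest-neighbour method, and Frazier et al. (2018) give large-sample results. Silk et al. (2013) show numerically that quantile schedules can trap a finite particle system near a local optimum. The effects described here belong to the target itself, so more particles do not remove them.

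Feedback between beliefs and likelihood is familiar in economics, where a misspecified learner may have several possible limits (Esponda and Pouzo, 2016; Fudenberg et al., 2021). Exact nonparametric posteriors can also be inconsistent for particular priors and truths (Diaconis and Freedman, 1986). We know of no earlier study of the large-sample behaviour of the automatically calibrated parameter posterior.

### 1.3 Our contributions and plan

One might expect automatic calibration to behave like a small constant threshold, and so to settle at a deterministic, slightly biased value. We show that this fails in two ways when the marginal distribution is unknown.

First, atoms appear almost surely, for every prior and every truth in a broad class (Theorem 3). Second, the limit can be random (Theorem 4). We exhibit a continuum of finitely supported limits, give their weights, and compute the rate at which the posterior contracts around their atoms.

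Section 2 gives the background. Section 3 defines the target and states the results, and Section 4 applies them to uniform and log-concave data. The proofs are in the appendices.

## 2 Background

### 2.1 State space model

Observations lie in $\mathcal Y$, which is $[0,1]$ or $\mathbb R$. We identify a distribution with its distribution function, and convergence of distributions is weak unless stated otherwise.

The static parameter is $\theta=(\psi,G)$. Given $\psi$, the process $(x_t,u_t)$ is a state space model whose output $u_t$ is marginally uniform on $(0,1)$, and
$$y_t=G^{-1}(u_t),\qquad G^{-1}(u)=\inf\{y:G(y)\ge u\}.$$
Thus $G$ is the marginal distribution and $\psi$ governs the dependence. Any stationary state space model with a continuous scalar marginal can be written in this way.

We will assume that the density of $u_t$, given any finite set of the other $u_s$, lies in $[1/K,K]$. Suppose for instance that the latent chain is stationary and that its transition density, with respect to a probability measure, lies in $[c_1,c_2]$ with $c_1>0$. The law of $x_t$ given the other states is then within a factor $(c_2/c_1)^3$ of the stationary law, so the assumption holds with this value of $K$. Independent observations correspond to $K=1$.

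### 2.2 Dirichlet process

Let $\mathrm{DP}(b\beta)$ be the Dirichlet process with concentration $b>0$ and atomless mean $\beta$. We use two standard properties (Ferguson, 1973).

*Neutrality.* For a finite partition $(A_j)$, the vector $(G(A_j))$ is Dirichlet with parameters $b\beta(A_j)$. The conditional laws $G(\cdot|A_j)\sim \mathrm{DP}(b\beta|_{A_j})$ are independent of each other and of this vector.

*Conjugacy.* Given a sample $\xi_1,\dots,\xi_n$ from $G$, the law of $G$ is $\mathrm{DP}(b\beta+\sum_i\delta_{\xi_i})$. This is the law of
$$G^*=(1-w)\sum_{i=1}^n v_i\delta_{\xi_i}+wG', \tag{1}$$
where $w\sim\mathrm{Beta}(b,n)$, $v$ is uniform on the simplex, $G'\sim\mathrm{DP}(b\beta)$, and the three are independent.

Hence, for disjoint sets $A_i$ and $f\ge0$,
$$\mathbb E\int_{\prod_i A_i}f(\xi,G)\,G^{\otimes n}(d\xi)=\frac{b^n}{b(b+1)\cdots(b+n-1)}\int_{\prod_i A_i}\mathbb E f(\xi,G^*)\,\beta^{\otimes n}(d\xi). \tag{2}$$
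In particular, $\mathbb E\prod_iG(A_i)\le\prod_i\beta(A_i)$.

## 3 Methodology

### 3.1 Targets

Let $B_t=[y_t-\varepsilon_t,y_t+\varepsilon_t]\cap\mathcal Y$ be the acceptance interval at time $t$. The ABC likelihood and posterior are
$$L_t(\theta)=\mathbb P_\theta(\tilde y_s\in B_s\text{ for all }s\le t),\qquad \Pi_t(d\theta)\propto L_t(\theta)\,\Pi_0(d\theta).$$
Write $\bar G_t$ for the mean of $G$ under $\Pi_t$. Write $M_t$ for the law of $\tilde y_{t+1}$ given $\tilde y_s\in B_s$ for all $s\le t$, with $\theta$ integrated out.

Fix $\alpha\in(0,1/2]$. With infinitely many particles, the rule of Ebert et al. takes the smallest $\varepsilon_t$ such that $M_{t-1}(B_t)\ge\alpha$. Under the hypotheses below, $M_t$ is atomless and has full support (Appendix B). Therefore
$$M_{t-1}(B_t)=\alpha,\qquad \Pi_t(d\theta)=\alpha^{-t}L_t(\theta)\,\Pi_0(d\theta). \tag{3}$$
Moreover, every compact interval of $\mathcal Y$ with $M_{t-1}$-mass $\alpha$ is the acceptance interval of its midpoint.

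### 3.2 Sustainable configurations

Let $P$ be the distribution of the data. For points $a_1<\dots<a_n$ in the interior of $\mathcal Y$, set
$$m_i(a)=P\{y:|y-a_i|=\min_j|y-a_j|\},\qquad e(a)=\sup_{z\in\mathbb R}P\{y:|y-z|<\min_j|y-a_j|\},$$
and $G_a=\sum_i m_i(a)\delta_{a_i}$. We call $a$ *sustainable* if
$$e(a)<\alpha<\min_i m_i(a). \tag{4}$$

In the location model of Hotelling (1929), customers visit the nearest shop. Condition (4) says that every shop has a share above $\alpha$ and that no entrant could reach $\alpha$. It is a strict form of the equilibrium notion of Greenberg and Weber (1985). When $P$ has a density, it is an open condition and it forces $2\le n<1/\alpha$.

Here is why it matters for ABC. Suppose that $M_{t-1}$ consists of narrow clusters of mass $m_i$ near the points $a_i$. The acceptance interval stops growing once it covers a fraction $\alpha/m_i$ of the nearest cluster. The rest of that cluster is rejected, so the cluster narrows. The bound on $e(a)$ prevents a new cluster from growing elsewhere.

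### 3.3 Theoretical results

We use the following hypotheses.

**(A1)** There is $K\ge1$ such that, for all $\psi$ and $t\le T$, the law of $u_t$ given $(u_s)_{s\le T,\,s\ne t}$ has a density in $[1/K,K]$ on $(0,1)$.

**(A2)** Under the prior, $\psi$ and $G$ are independent. The prior of $G$ has full weak support and an atomless mean.

**(A3)** For every $\delta>0$ there is $c>0$ such that $\mathbb P(y_t\in I\mid y_{1:t-1})\ge c$ for all $t$ and all intervals $I\subset[0,1]$ of length $\delta$.

**(A4)** The prior of $G$ is $\mathrm{DP}(b\beta)$, where $\beta$ has a continuous positive density on the interior of $\mathcal Y$.

**(A5)** The model has independent observations. The data are independent draws from $P$, whose density $p$ is bounded, and positive on the interior of $\mathcal Y$.

Under (A1), hypothesis (A3) holds whenever the data come from the model and the true marginal has full support. Under (A4) and (A5), the exact posterior concentrates at $P$, by conjugacy.

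We begin with a benchmark. It follows from the classical argument of Berk (1966), which we give in Appendix A.

**Proposition 1.** *Let $\mathcal Y=[0,1]$, assume (A2) and (A5), and use a constant threshold $\varepsilon\in(0,1/2)$. Almost surely, $\Pi_t$ concentrates at a deterministic distribution $G^\varepsilon$. If $P$ is the convolution of a distribution $Q$ with the uniform law on $[-\varepsilon,\varepsilon]$, then $G^\varepsilon=Q$.*

From now on the thresholds are calibrated by (3). The next two results are proved in Appendix B.

**Proposition 2.** *Let $\mathcal Y=[0,1]$ and assume (A1)–(A4). Almost surely, some limit point of $(\bar G_t)$ has an atom of mass at least $\alpha/K$ at the left end of its support. The same holds for the right end. In particular, for every continuous distribution function $F$,*
$$\limsup_{t\to\infty}\ \sup_y|\bar G_t(y)-F(y)|\ge\frac{\alpha}{2K}.$$

The atoms are not caused by the discreteness of the Dirichlet process. They also appear under priors carried by smooth densities.

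**Theorem 3.** *Let $\mathcal Y=[0,1]$ and assume (A1)–(A3). Almost surely, some limit point of $(\bar G_t)$ has an atom. Hence the posterior of $G$ does not concentrate at any continuous distribution, true or biased.*

Our main result describes limits in which only atoms remain. It is proved in Appendix C.

**Theorem 4.** *Let $\mathcal Y$ be $[0,1]$ or $\mathbb R$, and assume (A4) and (A5). Let $a$ be sustainable and let $\sigma>0$. With positive probability, there is a configuration $a^*$ with $\max_i|a_i^*-a_i|\le\sigma$ such that:*

1. *$\Pi_t$ converges to the point mass at $G_{a^*}$;*
2. *there are intervals $I_{i,t}$ decreasing to $\{a_i^*\}$ with*
$$\Big\|\bar G_t-\sum_i m_i(a^*)\,\beta(\cdot\,|I_{i,t})\Big\|_{\rm TV}\to0,\qquad \frac1t\log|I_{i,t}|\to-m_i(a^*)\log\frac{m_i(a^*)}{\alpha}.$$

*Moreover, for every $\rho<1$ there is a nonempty open set of initial data segments, given any of which this event has conditional probability at least $\rho$.*

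The theorem holds for every $b$. When $p$ is continuous it therefore covers a prior centred at the truth, $\beta=P$, with arbitrarily high concentration.

## 4 Examples

The acceptance probabilities reported by Ebert et al. are $0.05$ and $0.005$, and we use these values for illustration.

### 4.1 Uniform distribution

#### 4.1.1 Method

Let $P$ be uniform on $[0,1]$ and take $a_i=(i-\frac12)/n$. Then $m_i(a)=1/n$ and $e(a)=1/(2n)$. The configuration is sustainable exactly when $1/(2\alpha)<n<1/\alpha$.

#### 4.1.2 Results

For $\alpha=0.05$, each number of atoms from 11 to 19 occurs with positive probability. With 11 nearly equally spaced atoms, the uncertainty about each location is asymptotically divided by ten about every 42 observations.

A constant threshold can also produce atoms here, since Proposition 1 with $\varepsilon=1/(2n)$ gives the limit $G_a$. That limit, however, is the same for almost every data sequence.

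### 4.2 Log-concave distributions

#### 4.2.1 Method

Let $p$ be log-concave, with distribution function $F$, and take $a_i=F^{-1}((i-\frac12)/n)$. Both $F$ and $1-F$ are log-concave (Bagnoli and Bergstrom, 2005). If $a_i\le x<x'\le a_{i+1}$, then $F(x')\le3F(x)$, so
$$F\Big(\frac{x+x'}2\Big)-F(x)\ge\sqrt{F(x)F(x')}-F(x)\ge\frac{F(x')-F(x)}{1+\sqrt3}.$$
The same argument applies to $1-F$. Each half of $[x,x']$ therefore carries between $(\sqrt3-1)/2$ and $(3-\sqrt3)/2$ of its mass. This gives $m_i(a)\ge(\sqrt3-1)/n$.

An entrant $z\in(a_i,a_{i+1})$ wins one half of $[a_i,z]$ and one half of $[z,a_{i+1}]$. An entrant outside $[a_1,a_n]$ wins at most $1/(2n)$. So $a$ is sustainable whenever
$$\frac{3-\sqrt3}{2}<n\alpha<\sqrt3-1.$$

#### 4.2.2 Results

Such an $n$ exists for every $\alpha<0.098$. For Gaussian data and $\alpha=0.05$, limits with 13 atoms and with 14 atoms both have positive probability. For $\alpha=0.005$, so does each number from 127 to 146.

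Now let $Q$ have a smooth log-concave density with support $[\varepsilon,1-\varepsilon]$, and let $P$ be its convolution with the uniform law on $[-\varepsilon,\varepsilon]$. Then $P$ is log-concave. With the constant threshold $\varepsilon$, the posterior converges almost surely to the smooth law $Q$. With the same data and prior, automatic calibration at any $\alpha<0.098$ produces atoms almost surely, and a finitely supported limit with positive probability.

## 5 Discussion and Conclusion

A fixed acceptance probability does not act like a fixed threshold over a long series. When the marginal distribution is free, the posterior cannot settle at a continuous law. It can instead settle at a discrete law selected by the early observations, and report exponentially small uncertainty about features that the truth does not have. This is compatible with the results of Ebert et al., which concern Monte Carlo accuracy and short series with few static parameters.

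Our results have limits. Theorem 3 concerns limit points, and Theorem 4 concerns events of positive probability, for which the proof gives no useful numerical bound. We have not proved that the posterior converges almost surely, or that every limit is finitely supported. Theorem 4 is restricted to independent observations, and all the proofs use the order of the real line. Vector observations remain open.

## Appendix A. Proof of Proposition 1

For $\delta\ge0$, set
$$\Phi_\delta(G)=\int\log(\delta+G[y-\varepsilon,y+\varepsilon])\,P(dy).$$
For $\delta>0$ this is weakly continuous in $G$, and $\Phi_\delta\downarrow\Phi_0$ as $\delta\downarrow0$. So $\Phi_0$ attains its maximum, which is finite.

A maximiser is carried by $[\varepsilon,1-\varepsilon]$, because projecting any outside mass onto this interval strictly increases $\Phi_0$. By strict concavity of the logarithm, two maximisers then have the same convolution with the uniform law on $[-\varepsilon,\varepsilon]$. The characteristic function of that law has isolated zeros, so the maximiser $G^\varepsilon$ is unique. Gibbs' inequality gives $G^\varepsilon=Q$ in the convolution case.

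For $\delta>0$, the integrand has total variation at most $2/\delta$ in $y$. By the Glivenko–Cantelli theorem, its empirical averages converge uniformly in $G$. For a closed, hence compact, set $\mathcal C\not\ni G^\varepsilon$, it follows that
$$\limsup_t\ \sup_{\mathcal C}t^{-1}\log L_t\le\inf_{\delta>0}\sup_{\mathcal C}\Phi_\delta=\sup_{\mathcal C}\Phi_0<\Phi_0(G^\varepsilon).$$

On a small neighbourhood of $(1-\delta)G^\varepsilon+\delta\,\mathrm{Leb}$, the masses $G[y-\varepsilon,y+\varepsilon]$ are bounded below. For small $\delta$, the same uniform convergence gives $t^{-1}\log L_t\ge\Phi_0(G^\varepsilon)-2\delta$ there for all large $t$. This neighbourhood has positive prior mass, so $\Pi_t(\mathcal C)\to0$. ∎

## Appendix B. Proofs of Proposition 2 and Theorem 3

The proofs move mass to the right within a region that contains left endpoints of acceptance intervals but no right endpoints. This device comes from the theory of interval-censored data (Turnbull, 1976). Here the calibration itself creates such a region.

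### B.1 Preliminaries

By (A1),
$$K^{-1}\bar G_t\le M_t\le K\bar G_t,\qquad L_t(\psi,G)\ge K^{-t}\prod_{s\le t}G(B_s).$$
Since $\bar G_t\le\alpha^{-t}\bar G_0$, the law $M_t$ is atomless. The lower bound on $L_t$ and (A2) show that it has full support. This justifies (3), and the argument also applies on $\mathbb R$ under (A4) and (A5).

Write $B_t=[l_t,r_t]$. Let $z_t$ be the $\alpha$-quantile of $M_t$, and let $\ell=\liminf_t z_t$. Along any subsequence with $z_t\to\ell$ and $\bar G_t\to\bar G$, we have
$$\bar G[0,\ell]\ge\alpha/K. \tag{5}$$

**Lemma 5.** *We have $\liminf_t r_t\ge\ell$. Almost surely, for all $0<c<c'<\ell$,*
$$\liminf_T T^{-1}\#\{t\le T:l_t\in[c,c']\}>0.$$

*Proof.* Since $M_t(B_{t+1})=\alpha$, we have $r_{t+1}\ge z_t$.

Fix rational $0<c<c'$ and suppose that $z_t>c'$. For $l\in[c,c']$ we have $M_t[l,1]>1-\alpha\ge\alpha$. So there is a continuous increasing function $r(l)$ with $M_t[l,r(l)]=\alpha$. The midpoints of these intervals fill an interval of length at least $(c'-c)/2$. By (A3), the conditional probability that $l_{t+1}\in[c,c']$ is bounded below. The strong law for bounded martingale differences concludes. ∎

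For intervals $J,J'\subset[0,1]$ with $|J'|>0$, define
$$R(J,J')=2\wedge\inf_\nu\frac{\nu(J')}{\nu(J)}.$$
The infimum is over probability measures with density in $[1/K,K]$, and $R=2$ if $|J|=0$. The function $R$ is continuous in the four endpoints, and
$$R(J,J')\ge2\wedge\frac{|J'|}{K^2|J|},\qquad R(J,J')\ge1+\frac{|J'\setminus J|}{K}\quad\text{if }J\subset J'. \tag{6}$$

For an interval $[l,r]$, put $J(G)=(G(l-),G(r)]$, and write $J_t(G)$ when $[l,r]=B_t$. Then $G^{-1}(u)\in B_t$ if and only if $u\in J_t(G)$. Replacing one constraint at a time and using (A1) gives
$$L_T(\psi,G')\ge L_T(\psi,G)\prod_{t\le T}R(J_t(G),J_t(G')) \tag{7}$$
whenever $G'$ charges every $B_t$.

### B.2 Proof of Proposition 2

Fix $0<c<c'<c''<\ell$ and $\delta\in(0,1)$. Put $A=[0,c]$, $A'=(c',c'']$ and $\omega=G(A)/G(A\cup A')$. By neutrality, $\omega$ has a Beta prior and is independent of the remaining coordinates of $\theta$. These are $\psi$, $G(A\cup A')$, $G(\cdot|A)$, $G(\cdot|A')$ and the restriction of $G$ to the complement of $A\cup A'$.

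Suppose that $G(A)>\delta$. Obtain $G'$ by replacing $\omega$ with any $\omega'\in(\delta/4,\delta/2)$. This moves mass at least $\delta/2$ from $A$ to $A'$, and $G'\ge(\delta/4)G$.

If $r_t\ge c''$, then $J_t(G)\subset J_t(G')$. If also $l_t\in(c,c')$, the added length is at least $\delta/2$. Only finitely many $t$ have $r_t<c''$, and for these $R\ge\delta/(4K^2)$.

By Lemma 5, (6) and (7), there is $\gamma>0$ such that $L_T(\psi,G')\ge e^{\gamma T}L_T(\psi,G)$ for all large $T$, uniformly in these choices. Integrating over the prior gives
$$\Pi_T(G[0,c]>\delta)\le\frac{e^{-\gamma T}}{\Pi_0(\delta/4<\omega<\delta/2)}.$$

So $\bar G_T[0,c]\to0$ for every $c<\ell$. The limit point in (5) therefore has no mass below $\ell$, and it has mass at least $\alpha/K$ at $\ell$. The right end follows by reflection. The last claim follows by comparing $\bar G_t$ and $F$ on a short interval around $\ell$. ∎

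### B.3 Proof of Theorem 3

We have $\bar G_{t-1}(B_t)\ge\alpha/K$. If $\inf_t|B_t|=0$, some limit point therefore has an atom. So assume that the lengths $|B_t|$ are bounded below.

Let $\mu_T$ be the empirical law of $(l_t,r_t)_{t\le T}$. Pass to a subsequence along which $z_T\to\ell$, $\mu_T\to\mu$, and the posterior of $G$ converges to a law $\Pi$ with mean $\bar G$. Let $D$ be the countable set of atoms of the two marginals of $\mu$.

**Claim.** *If $G_0(D)=0$ and $G_0[0,\ell)>0$, then $G_0$ is not in the support of $\Pi$.*

The claim proves the theorem. If $\bar G(D)>0$, then $\bar G$ has an atom. Otherwise the claim gives $\bar G[0,\ell)=0$, and (5) gives an atom at $\ell$.

To prove the claim, choose $0<c<c'<\ell$ with $g=G_0[0,c]>0$ and $c'\notin D$. Let $G_1$ be $G_0$ with the mass of $[0,c]$ moved to the point $c'$. For $0<\delta\le1/2$, put $H_\delta=(1-\delta)G_1+\delta\,\mathrm{Leb}$.

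For $\mu$-almost every $(l,r)$ we have $r\ge\ell$. Hence $J(G_0)\subset J(G_1)$, with added length $g$ when $c<l<c'$. By (6), $R(J(G_0),J(H_\delta))\ge1/(2K^2)$ and
$$\lim_{\delta\to0}R(J(G_0),J(H_\delta))\ge1+\frac gK\,\mathbf 1\{c<l<c'\}.$$
This includes the case $|J(G_0)|=0$, where $R=2$. Lemma 5, applied to a closed subinterval, gives $\mu\{c<l<c'\}>0$. So we can fix $\delta$ and $\gamma>0$ with
$$\int\log R(J(G_0),J(H_\delta))\,d\mu>\gamma.$$

There are then open neighbourhoods $\mathcal N$ of $G_0$ and $\mathcal N'$ of $H_\delta$ such that, for all large $T$ in the subsequence,
$$\int\log R(J(G),J(G'))\,d\mu_T\ge\gamma\qquad(G\in\mathcal N,\ G'\in\mathcal N'). \tag{8}$$
Indeed, otherwise (8) would fail along sequences $T_k\to\infty$, $G^k\to G_0$ and $G'^k\to H_\delta$. For large $k$ the masses $G'^k(B_t)$ are bounded below uniformly in $t$, because the lengths $|B_t|$ are. So the integrands are uniformly bounded. They converge along every sequence $(l_k,r_k)\to(l,r)$, provided that neither $G_0$ nor $H_\delta$ has an atom at $l$ or $r$. This holds $\mu$-almost everywhere, since neither law charges $D$. The extended continuous mapping theorem then makes the integrals converge to a value above $\gamma$, a contradiction.

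By (7), (8) and prior independence,
$$\Pi_T(G\in\mathcal N)\le e^{-\gamma T}/\Pi_0(G\in\mathcal N')\to0.$$
As $\mathcal N$ is open, $\Pi(\mathcal N)=0$. ∎

## Appendix C. Proof of Theorem 4

We follow the usual plan for reinforced processes (see Pemantle, 2007). We describe a trap, show that it can be reached, and show that the process stays in it with high probability.

Here $M_t=\bar G_t$. Conditioning on the simulated values $\tilde y_t\in B_t$ and using conjugacy gives, after $T$ observations in total,
$$\frac{\#\{t:B_t\subset A\}}{b+T}\le M_T(A)\le\frac{b+\#\{t:B_t\cap A\ne\emptyset\}}{b+T}. \tag{9}$$

### C.1 The trap

Write $m_i=m_i(a)$ and $\gamma_i=m_i\log(m_i/\alpha)>0$. Fix $\kappa<1$ with $e(a)<\kappa\alpha$. Choose $\chi>1$ close to $1$ and $\lambda\in(0,1)$ small, so that
$$1-m_i+\kappa\alpha(m_i/\alpha)^\chi+(2\lambda m_i/\alpha)^\chi<1\quad\text{for all }i. \tag{10}$$
Fix $\tau\in(1/\chi,1)$. Then choose, in this order, a small $\zeta>0$, a number $\eta>0$ much smaller than $\zeta^2$, and $\sigma$ much smaller than $\eta$. Decreasing $\sigma$ only strengthens the theorem. Constants $C$ do not depend on $\zeta$, $\eta$, $\sigma$ or $T$.

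The data will begin with a *preamble*, which produces acceptance intervals $D_1,\dots,D_h$. It comes with compact intervals $I_{i,0}\subset(a_i-\sigma,a_i+\sigma)$ such that each $D_j$ contains or misses each $I_{i,0}$. Except during the construction of the preamble, time is counted from its end.

Each time $t\ge1$ receives a label $i(t)\in\{1,\dots,n\}$. Let $N_i(s)$ count the labels equal to $i$ up to time $s$. Define the *cores*
$$I_{i,s}=I_{i,0}\cap\bigcap_{t\le s,\ i(t)=i}B_t.$$
For a horizon $T$, let $d(z)$ be the largest $s\le T$ such that $z$ lies in some $I_{i,s}$, and let $d(z)=0$ if there is none. Put
$$k_i(z)=\#\{t\le T:i(t)=i,\ z\notin B_t\},\qquad V_{i,T}=\frac1{\beta(I_{i,T})}\int_{I_{i,0}}\lambda^{k_i(z)}\,\beta(dz).$$

The history is *trapped at $T$* if the following four conditions hold.

- **(T1)** For $t\le T$ and $i=i(t)$, the ratio $\beta(I_{i,t})/\beta(I_{i,t-1})$ is within $3\eta/\alpha$ of $\alpha/m_i$. Also, $B_t$ misses $I_{j,\lfloor t/2\rfloor}$ for all $j\ne i$.
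- **(T2)** $|N_i(s)-m_is|\le\eta T$ for all $i$ and all $s\le T$.
- **(T3)** $\#\{t:d(z)<t\le T,\ z\in B_t\}\le\kappa\alpha(T-d(z))+\eta T$ for all $z$.
- **(T4)** $V_{i,T}\le T^\tau$ for all $i$.

### C.2 The posterior in the trap

**Lemma 6.** *Fix $h$. As $T\to\infty$, the following hold uniformly over histories trapped at $T$. For each $i$, $G(I_{i,T})-N_i(T)/T\to0$ in posterior probability. Moreover,*
$$\Big\|M_T-\sum_i\frac{N_i(T)}T\,\beta(\cdot\,|I_{i,T})\Big\|_{\rm TV}\to0.$$

*Proof.* By (3), the posterior has density
$$\Lambda(G)=\alpha^{-h-T}\prod_jG(D_j)\prod_{t\le T}G(B_t)$$
with respect to $\mathrm{DP}(b\beta)$. Conditions (T1) and (T2) give
$$\log\beta(I_{i,s})\le-\gamma_is+C\eta T\qquad(s\le T). \tag{11}$$
By (T1), a point $z\in I_{i,d(z)}$ belongs to exactly those of $B_1,\dots,B_{d(z)}$ that have label $i$.

Put $J_i=I_{i,\lfloor T/2\rfloor}$ and $S_i=I_{i,\lfloor(1-\zeta)T\rfloor}\subset J_i$. Let $J=\bigcup_i J_i$ and $S=\bigcup_i S_i$.

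*Step 1: most of the mass lies in $S$.* Let $s_i=s_i(G)$ be the largest $s\in\{1,\dots,T\}$ with $G(I_{i,s})>\eta$, or $0$ if there is none. By Markov's inequality, (2) and (11), each value of $(s_1,\dots,s_n)$ has prior probability at most
$$\eta^{-n}\exp\Big(-\sum_i\gamma_is_i+C\eta T\Big).$$

Set $c_t=m_{i(t)}$ if $t\le s_{i(t)}$, and $c_t=\alpha$ otherwise. Since $\log x\le x-1$,
$$\log\frac{G(B_t)}\alpha\le\log\frac{c_t}\alpha+\frac{G(B_t)}{c_t}-1.$$
By (T2), the terms $\log(c_t/\alpha)$ sum to at most $\sum_i\gamma_is_i+C\eta T$.

Consider the function $z\mapsto\sum_t\mathbf 1\{z\in B_t\}/c_t$, which never exceeds $T/\alpha$. The union of the cores $I_{i,s_i+1}$ with $s_i<T$ has $G$-mass at most $n\eta$. Outside that union, (T2) and (T3) bound the function by $d(z)+\kappa(T-d(z))+C\eta T$. Hence, for large $T$,
$$\log\Lambda(G)\le\sum_i\gamma_is_i-(1-\kappa)\int(T-d(z))\,G(dz)+C\eta T.$$

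The first term cancels against the prior probability. Outside $S$ we have $T-d(z)\ge\zeta T$. Summing over $(s_1,\dots,s_n)$ gives
$$\Pi_T(G(S^c)>\zeta)\le(T+1)^n\eta^{-n}e^{-(1-\kappa)\zeta^2T+C\eta T}\to0.$$

Next, the set $A_i=\mathcal Y\setminus\bigcup_{j\ne i}J_j$ contains every $B_t$ with label $i$. Given the simulated values, $G(A_i)$ is a Beta variable with mean at least $N_i(T)/(b+h+T)$ and variance at most $1/T$. So, with posterior probability tending to one,
$$G(A_i)\ge N_i(T)/T-T^{-1/4}\quad\text{for all }i. \tag{12}$$
Since $A_i\cap S=S_i$, the event
$$\mathcal E=\{G(S^c)\le\zeta,\ \ G(S_i)\ge m_i-2\zeta\text{ for all }i\}$$
has posterior probability tending to one.

*Step 2: each cluster is essentially one atom.* Let $\mathcal G$ be the set of distributions of the form (1) with
$$\xi_i\in J_i,\qquad v_i\ge m_i-3\zeta,\qquad 0<w\le2\zeta,\qquad G'(J)\le\zeta,\qquad G'\{\xi_i\}=0.$$
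This representation is unique, since $\xi_i$ is the only atom in $J_i$ of mass above $2\zeta$.

Suppose that $G^*\in\mathcal E$, $\xi\in\prod_iS_i$ and $G'(J)\le\zeta$. Then $w(1-\zeta)\le G^*(S^c)\le\zeta$ and $v_i\ge G^*(S_i)-w\zeta$. So $G^*\in\mathcal G$, up to a null set.

On $\mathcal E$ we have $\prod_iG(S_i)\ge\alpha^n$. Apply (2), and then Markov's inequality to $G'(J)$. This bounds the prior probability of $\mathcal E\setminus\mathcal G$ by
$$\alpha^{-n}\zeta^{-1}\beta(J)\prod_i\beta(S_i).$$

On $\mathcal E$ we also have $G(B_t)\le G(A_{i(t)})\le m_{i(t)}+2n\zeta$. So $\Lambda\le\exp(T\sum_i\gamma_i+C\zeta T)$ there. With (11), for large $T$,
$$\Pi_T(\mathcal E\setminus\mathcal G)\le\exp\big(-\tfrac T2\min_i\gamma_i+C\zeta T\big)\to0.$$

*Step 3: the atoms lie in the current cores.* Condition the posterior on $\mathcal G$. In (2), take the sets $J_i$, restrict $f$ to the case where $\xi$ is the vector of large atoms of $G$, and divide by $\prod_iG\{\xi_i\}$. This shows that $(\xi,v,w,G')$ has density proportional to
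$$w^{b-1}(1-w)^{-1}\Big(\prod_iv_i^{-1}\Big)\,\Lambda(G)$$
with respect to $\beta^{\otimes n}(d\xi)\,dv\,dw\,\mathrm{DP}(dG')$, on the set defining $\mathcal G$. There,
$$G(B_t)=(1-w)v_{i(t)}\mathbf 1\{\xi_{i(t)}\in B_t\}+wG'(B_t),\qquad(1-w)v_i\ge\alpha,$$
and the factors $G(D_j)$ do not depend on $\xi$.

Given $(v,w,G')$, the $\xi_i$ are therefore independent. The $\beta$-density of $\xi_i$ is constant on $I_{i,T}$, and it is at most $(w/\alpha)^{k_i(z)}/\beta(I_{i,T})$ everywhere. Put $k=\sum_ik_i(\xi_i)$. Since $w/\alpha\le\lambda/2$, condition (T4) gives
$$\mathbb E(2^k\mid v,w,G')\le T^n,\qquad \mathbb P(k\ge1\mid v,w,G')\le\frac{n\,w\,T^\tau}{\alpha\lambda}. \tag{13}$$
In particular, $\mathbb Ek\le n\log_2T$.

Now condition on $(\xi,v,G')$ instead. The derivative of $\log G(B)$ in $w$ is at most $1/w$ for every interval $B$. We use this bound for the $D_j$ and for the $k$ intervals $B_t$ that miss their atom. For the other $B_t$, concavity in $w$ bounds the derivative by $G'(B_t)/v_{i(t)}-1$.

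Outside $J$ we have $d(z)\le T/2$, and $G'(J)\le\zeta$. So (T2) and (T3) give
$$\sum_{t\le T}\frac{G'(B_t)}{v_{i(t)}}\le\frac{1+\kappa}2T+C\zeta T.$$
For large $T$, the logarithmic derivative of the conditional density of $w$ is thus at most
$$\frac{b+h+2k-1}w-\frac{(1-\kappa)T}4.$$
Hence $w$ is stochastically dominated by a Gamma variable with shape $b+h+2k$ and rate $(1-\kappa)T/4$. It follows that $\mathbb Ew=O(T^{-1}\log T)$. Then (13) gives $\mathbb P(k\ge1)\to0$, because $\tau<1$.

On $\{k=0\}$, given $(v,w,G')$, the law of $\xi_i$ is $\beta(\cdot|I_{i,T})$. Finally, (12) gives $v_i\ge N_i(T)/T-T^{-1/4}-w$ for all $i$. Both $(v_i)$ and $(N_i(T)/T)$ sum to one, so their difference tends to zero in probability. This proves both claims. ∎

### C.3 Reaching the trap

**Lemma 7.** *There is $h$ such that, for every $T_0$, a nonempty open set of data segments of length $h+T_0$ has the following properties. The first $h$ observations form a preamble. For $t\le T_0$, the interval $B_t$ lies in the interior of $I_{i(t),t-1}$, condition (T1) holds, and $|N_i(t)-m_it|\le2n$ for all $i$.*

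*Proof.* We first construct one data sequence. By Section 3.1, we may select at each step any compact interval of predictive mass $\alpha$.

For frequencies $f_j$ on at most $n$ labels, a *schedule* is a label sequence whose counts after $s$ steps are within $n$ of $f_js$, for all $s$. One is obtained by always choosing the label with the largest deficit.

Call a family of disjoint compact intervals, the *regions*, *secured* after $T$ observations if:

- every past acceptance interval contains, misses or lies inside each region;
- each region contains more than $\alpha(b+T)+n$ past acceptance intervals.

Suppose that we then follow a schedule with all $f_j>\alpha$. By (9), a set keeps predictive mass above $\alpha$ as long as it contains a secured region and all new intervals of some label.

*Step 1: adding a region.* Suppose that $U_1<\dots<U_{k-1}<W$ are secured, where $k<n$, $U_j\subset(a_j-\sigma,a_j+\sigma)$ and $W\subset(a_k+\sigma,a_{k+1}-\sigma)$. Choose two compact intervals containing no past endpoint:

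- $U_k\subset(a_k-\sigma,a_k+\sigma)$;
- $W'\subset(a_{k+1}+\sigma,a_{k+2}-\sigma)$ if $k+1<n$, and $W'=U_n\subset(a_n-\sigma,a_n+\sigma)$ otherwise.

Take every $U_j$ so short that $b\beta(U_j)\le\eta$. We will secure the new regions $U_1,\dots,U_k,W'$.

Schedule $k+1$ labels with equal frequency $f=1/(k+1)>\alpha$. For a label $j\le k$, select the interval of mass $\alpha$ that shares its left endpoint with $U_j$. For label $k+1$, select the one that shares its right endpoint with $W'$.

By induction and the remark before Step 1, intervals with label $j<k$ stay inside $U_j$. Those with label $k$ stay inside the convex hull of $U_k\cup W$. Those with label $k+1$ stay inside the convex hull of $W\cup W'$. So each new interval misses all the new regions except its own. It either lies inside its own region or strictly contains it, and in the second case we call it *wide*.

For any acceptance interval $B$, let $\hat B$ be the new region containing $B$ if there is one, and $B$ otherwise. Let $\hat Z_s$ be the prior mean of $\prod G(\hat B)$, the product running over all intervals up to step $s$ of this phase.

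By neutrality, the likelihood and the prior both factorise between the conditional laws inside the regions and the rest of $G$. Replacing each $B$ by $\hat B$ leaves the posterior of the rest unchanged. So $\hat Z_s/\hat Z_{s-1}$ is the predictive mass of the latest $\hat B$. This equals $\alpha$ at a wide step. At other steps it is at most $f+o(1)$, by (9). If $\omega_s$ counts the wide steps, then
$$\hat Z_s\le\alpha^{\omega_s}f^{\,s-\omega_s}e^{o(s)}.$$

On the other hand, each new $\hat B$ contains a region. For any $f'<f$, all regions have mass at least $f'$ with positive prior probability, and $G$ almost surely charges every older interval. Hence $\hat Z_s\ge c\,(f')^{s}$ for some $c>0$. Since $f>\alpha$, this forces $\omega_s=o(s)$. Each new region thus contains $fs-o(s)$ intervals, and the new family is eventually secured.

To start the induction, choose $W\subset(a_1+\sigma,a_2-\sigma)$ and observe its midpoint repeatedly. Each acceptance interval contains $W$ or lies inside it, and the same argument applies with $f=1$. After finitely many phases, $U_1,\dots,U_n$ are secured. The intervals inside each $U_i$ share an endpoint, so they form a chain under inclusion.

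*Step 2: nested intervals.* Now schedule the frequencies $m_i$, and keep selecting intervals inside the $U_i$ with the same shared endpoints. Both bounds in (9) for $U_i$ tend to $m_i$, whichever intervals inside the $U_i$ are selected. Wait until they remain within $\eta$ of $m_i$.

Let $U_i=C_0\supset C_1\supset\dots\supset C_N=I$ list the acceptance intervals inside $U_i$. By neutrality, the ratios $G(C_j)/G(C_{j-1})$ are independent under the posterior, with laws
$$\mathrm{Beta}\big(b\beta(C_j)+N-j+1,\ b\beta(C_{j-1}\setminus C_j)\big).$$
The $j$th mean is at least $1-b\beta(C_{j-1}\setminus C_j)$, so the product of the means is at least $1-\eta$. The ratios, $G(U_i)$ and $G(\cdot|I)$ are mutually independent, and $G(\cdot|I)$ keeps its prior law. The predictive law restricted to $I$ is therefore $c\,\beta(\cdot|I)$, with $|c-m_i|\le2\eta$.

From now on, at each label $i$, observe the midpoint of the current smallest interval $I$. Since $c>\alpha$, the new interval lies in the interior of $I$. Its relative $\beta$-mass is $\alpha/c$, which is within $2\eta/\alpha$ of $\alpha/m_i$. End the preamble once every label has had such a step, and let $I_{i,0}$ be the latest interval with label $i$. Continuing in the same way gives the stated properties for all $t$.

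*Step 3: openness.* The prior mean of $\prod_tG(B_t)$ is continuous in the endpoints, and the predictive mass of a ball is strictly increasing in its radius. So the acceptance intervals depend continuously on the data. Each $I_{i,0}$ is itself an interval of the preamble, and every other interval of the preamble either contains it in its interior or lies at positive distance from it. The remaining requirements hold with strict inequalities or concern only the labels. All of them therefore survive a small perturbation of the first $h+T_0$ observations. ∎

### C.4 Staying in the trap

Put $q_i=\alpha/m_i-3\eta/\alpha$. Write $V_{i,t}=1+V^-_{i,t}+V^+_{i,t}$, where the last two terms are the contributions from the left and the right of the core.

Consider a step with label $i$ that satisfies (T1). If it moves the right endpoint of the core, every point to the right of the new core misses one more interval. Hence
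$$V^+_{i,t}\le\begin{cases}\lambda(V^+_{i,t-1}+1)/q_i&\text{if the right endpoint moves},\\ V^+_{i,t-1}/q_i&\text{otherwise}.\end{cases} \tag{14}$$
The same holds on the left. Steps with other labels change nothing.

Condition on a segment given by Lemma 7, with $T_0$ large. Up to time $T_0$, both endpoints of the labelled core move at every step. Since $2\lambda\le q_i$ by (10), we get $V_{i,T_0}^\pm\le1$. Also, no $B_t$ with $d(z)<t\le T_0$ contains $z$. So the history is trapped at $T_0$. The later observations are independent draws from $P$, and we check that they preserve each condition.

*Condition (T1).* Suppose that the history is trapped at $T\ge T_0$. Let $\hat a_i$ be the midpoint of $I_{i,T}$, and give $y_{T+1}$ the label of the nearest $\hat a_i$. Let $\Delta_T=\max_i|I_{i,\lfloor T/2\rfloor}|$. By (11) and (A4), $\Delta_T\le Ce^{-cT}$ for some $c>0$.

Call $y_{T+1}$ *regular* if it is at distance more than $2\Delta_T$ from every $\hat a_j$ and every $(\hat a_j+\hat a_{j+1})/2$. Since $p$ is bounded, this fails with probability at most $Ce^{-cT}$.

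Let $y$ be regular, with label $i$. Then $|y-\hat a_j|>|y-\hat a_i|+4\Delta_T$ for $j\ne i$. The ball of radius $|y-\hat a_i|+\Delta_T$ around $y$ contains $I_{i,T}$, so it has predictive mass above $\alpha$ by Lemma 6. Thus $B_{T+1}$ lies inside this ball, and it misses $I_{j,\lfloor T/2\rfloor}$ for all $j\ne i$. Lemma 6 now gives
$$\alpha=M_T(B_{T+1})=\frac{N_i(T)}T\,\frac{\beta(I_{i,T+1})}{\beta(I_{i,T})}+o(1).$$
With (T2), this proves (T1) at $T+1$. Since $y\notin I_{i,T}$, the only endpoint of the core that moves is the one farther from $y$.

*Conditions (T2) and (T3).* Let $\Omega$ be the event that, for all $s>T_0$ and all intervals $E$,
$$\big|\#\{T_0<t\le s:y_t\in E\}-(s-T_0)P(E)\big|\le\eta s/4.$$
By the Glivenko–Cantelli theorem, $\mathbb P(\Omega)\to1$ as $T_0\to\infty$. The boundaries between labels stay within $\sigma$ of the points $(a_j+a_{j+1})/2$. So (T2) holds at $T+1$ on $\Omega$.

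For (T3), set $a_0=-\infty$ and $a_{n+1}=+\infty$. The interval that removes a point $z$ from a core does not contain $z$. Once $z$ is outside all cores, it remains between cores $j$ and $j+1$ for one fixed $j\in\{0,\dots,n\}$. By (T1), no acceptance interval contains a whole current core. So from then on $z\in B_t$ implies
$$\frac{a_j-\sigma+z}2\le y_t\le\frac{z+a_{j+1}+\sigma}2.$$
This interval has $P$-mass at most $e(a)+2\sigma\|p\|_\infty\le\kappa\alpha$. So (T3) holds at $T+1$ on $\Omega$.

*Condition (T4).* The next label differs from $i$ with conditional probability at most $1-m_i+\eta$. The next observation has label $i$ and lies to the right of the core with conditional probability at most $e(a)+2\sigma\|p\|_\infty\le\kappa\alpha$. To see this, let the entrant in the definition of $e(a)$ decrease to $a_i$.

Let $X_{T_0}=(V^+_{i,T_0})^\chi\le1$. For $T>T_0$, let $X_T=(V^+_{i,T})^\chi$ if the history is trapped at $T_0,\dots,T-1$ and $y_{T_0+1},\dots,y_T$ are regular. Let $X_T=0$ otherwise. From (14) and $(x+1)^\chi\le2^\chi(x^\chi+1)$,
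$$\mathbb EX_{T+1}\le\Big(1-m_i+\eta+\kappa\alpha q_i^{-\chi}+(2\lambda/q_i)^\chi\Big)\mathbb EX_T+1.$$
By (10), the coefficient is below one for small $\eta$. So $\mathbb EX_T\le C$, and the same holds for $V^-_{i,T}$. By Markov's inequality, the probability that the first failure is a failure of (T4) at time $T$ is at most $CT^{-\tau\chi}$.

*Conclusion.* With conditional probability at least
$$\mathbb P(\Omega)-C\sum_{T\ge T_0}\big(e^{-cT}+T^{-\tau\chi}\big),$$
all later observations are regular and the history is trapped at every $T\ge T_0$. Since $\tau\chi>1$, this bound tends to one as $T_0\to\infty$. The open set of Lemma 7 has positive probability by (A5).

On this event the cores decrease to points $a_i^*$ within $\sigma$ of $a_i$. The boundaries between labels converge, so the Glivenko–Cantelli theorem gives $N_i(T)/T\to m_i(a^*)$. Lemma 6 then gives part 1 of the theorem and the total variation statement in part 2.

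Finally, the identity used for (T1) shows that $\beta(I_{i,t})/\beta(I_{i,t-1})\to\alpha/m_i(a^*)$ along the times with label $i$. Hence
$$\frac1T\log\beta(I_{i,T})\to-m_i(a^*)\log\frac{m_i(a^*)}\alpha.$$
Near $a_i$, the measure $\beta$ is comparable to length, which gives the stated rate. ∎
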